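# Gated Backward Correction: The Star Number Governs Unbiased Denoising under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many methods for learning under label noise rest on an unbiased estimate of the clean data centroid, and several try to reduce its variance. We ask how small that variance can be when the clean labels come from a known class of classifiers and the estimator must remain exactly unbiased. The answer is governed by the star number $s$ of the class. For $n$ examples and any fixed number of classes, the minimax variance is $\min(s,n)/n^2$, up to a factor polylogarithmic in $\min(s,n)$. Hence every class with $s\ge2$ has one of two rates: $\Theta(1/n^2)$ if $s$ is finite, and the $\Theta(1/n)$ rate of ordinary backward correction otherwise. The faster rate is attained by "Gated Backward Correction" (GBC), which combines virtual auxiliary sets with signed weights. A variant of GBC adapts to the feature distribution. For linear classifiers it is unbiased on every sample, and it has average variance $\mathcal O(d^{5/2}\ln^2 n/n^2)$ under uniform features on the sphere.

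**Index Terms**—Label noise, Centroid estimation, Unbiasedness, Minimax variance, Star number.

## 1 Introduction

For several common losses, the empirical risk of a linear model depends on the labels only through the centroid of the training set [1], [2]. An unbiased estimate of the clean centroid therefore gives an unbiased estimate of the whole risk function. The earlier work relevant to this estimation problem is of three types.

The first type corrects the noisy labels linearly. Backward correction [2], [3], [4] inverts the label flip matrix on each example. It is exactly unbiased and has variance of order $1/n$. Gong *et al.* [5], [6] proposed to lower the variance by using virtual auxiliary sets, in which some labels are presumed clean, and [6] closes by asking whether a more efficient estimator exists. Their Class-Wise Denoising (CWD) estimator does not in fact retain unbiasedness. For two balanced classes with flip rate $\eta$, the mean of Eq. (15) of [6] is $(1-2\eta)(1+\eta)/(1-\eta)$ times the clean centroid. This factor is $7/15$ at $\eta=0.4$.

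The second type fits a classifier. If the clean labels come from a VC class, empirical risk minimization has error of order $1/n$ up to a logarithm [7]. The centroid of the fitted labels is then accurate, but it is generally biased.

The third type obtains unbiasedness and fast rates together, from noiseless data. Baldin and Reiß [8] and Last and Molchanov [9] estimate volumes and integrals by using a hull that is certain to lie inside the unknown set. Under label noise, no observation gives such certainty.

This leaves a basic question that, to our knowledge, has not been posed: **for which classes of clean labelings can an exactly unbiased estimator beat the $1/n$ rate, and by how much?** The VC dimension does not decide it. Thresholds and singletons both have VC dimension one, yet their rates turn out to be $1/n^2$ and $1/n$.

Several of our tools are borrowed. The star number was introduced for active learning by Hanneke and Yang [10], and its leave-one-out use appears in [11]. Our lower bound is a Chapman–Robbins argument [12]. Our estimator has the outer form of augmented inverse probability weighting [13]. Lemma 5 is a variant of the decomposition results of Brakensiek and Guruswami [14] and Lovett, Meka and Wang [15], based on Gilmer's entropy method [16]. The main new ingredient is a signed gate that supplies, in expectation, the certainty that the noise removes.

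Our contributions are as follows:

1) We construct GBC, which is exactly unbiased for every class and every sample size (Theorem 1).
2) We determine the minimax variance of unbiased estimators, with the exact order in $n$ and with the dependence on $s$ up to logarithms (Theorem 2).
3) We give a necessary and sufficient condition for beating the $1/n$ rate under a fixed feature distribution, for every class with polynomial growth (Theorem 3).

## 2 Unbiased Centroids under Noisy Labels

Let $\mathcal X$ be a subset of the unit sphere of $\mathbb R^d$, and let $\mathcal F$ be a class of functions from $\mathcal X$ to $[C]=\{1,\dots,C\}$. The clean set is $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$, where $y_i=f(\mathbf x_i)$ for an unknown $f\in\mathcal F$. Points may repeat. We write $\mathcal Y\subseteq[C]^n$ for the set of label vectors that $\mathcal F$ induces on these points.

We observe the points and independent noisy labels with $\Pr(\widetilde y_i=b)=\eta_{y_ib}$. The flip matrix $\boldsymbol\eta$ is known and invertible, and its entries are positive. Constants in $\mathcal O(\cdot)$ depend only on $\boldsymbol\eta$.

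Let $\mathbf e_c$ be the one-hot vector of class $c$. As in [6], the centroid and the squared-loss risk of a linear model $\mathbf W$ are
$$\hat\mu(S)=\frac1n\sum_{i}\mathbf x_i\mathbf e_{y_i}^\top,\qquad \hat{\mathcal R}(\mathbf W,S)=1+\frac1n\sum_i\|\mathbf W^\top\mathbf x_i\|^2-2\langle\mathbf W,\hat\mu(S)\rangle. \tag{1}$$
All norms are Euclidean or Frobenius.

A possibly randomized estimator $\widetilde\mu$ is *unbiased* if $\mathbb E\widetilde\mu=\hat\mu(S)$ for every clean set labeled by a member of $\mathcal F$, with the features held fixed. Following [6], we measure efficiency by the trace of the covariance. Define
$$\mathrm{Var}_S(\widetilde\mu)=\mathbb E\|\widetilde\mu-\hat\mu(S)\|^2,\qquad V_n(\mathcal F)=\inf_{\widetilde\mu\text{ unbiased}}\ \sup_S\ \mathrm{Var}_S(\widetilde\mu).$$

Let $\mathbf z_i=(z_i(1),\dots,z_i(C))^\top$ be row $\widetilde y_i$ of $\boldsymbol\eta^{-1}$, so that $\mathbb E\mathbf z_i=\mathbf e_{y_i}$. Let $M\ge1$ be the largest row norm of $\boldsymbol\eta^{-1}$, and put
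$$\gamma=\frac1{16M^2},\qquad \chi^2=\max_{a\ne b}\sum_c\frac{(\eta_{bc}-\eta_{ac})^2}{\eta_{ac}}.$$

Backward correction is the estimator $\frac1n\sum_i\mathbf x_i\mathbf z_i^\top$, whose variance is at most $M^2/n$. If $\mathcal Y=[C]^n$, it is the only deterministic unbiased estimator, because $\boldsymbol\eta^{\otimes n}$ is invertible. Any improvement must therefore use the structure of $\mathcal F$.

**Definition 1 (star number [10]).** A *star* of size $k$ consists of points $\mathbf x_1,\dots,\mathbf x_k$, a center $f_0\in\mathcal F$, and $f_1,\dots,f_k\in\mathcal F$ such that $f_i(\mathbf x_j)\ne f_0(\mathbf x_j)$ exactly when $i=j$. The star number $s$ is the supremum of the sizes of stars.

Thresholds have $s=2$, and labelings that are monotone in a known score have $s\le2C$. Singletons on an infinite domain have $s=\infty$.

## 3 The Proposed Centroid Estimator

Assign each index independently and uniformly to one of four parts. In one *round*, the parts serve as the pilot part $P$, the screening part $Q$, the auxiliary part $A$ and the target part $B$. A round produces a soft label $\mathbf v_i\in\mathbb R^C$ for each $i\in B$. We rotate the roles over four rounds and output
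$$\widetilde\mu_{\rm GBC}=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf v_i^\top .$$
All ties are broken by a fixed rule. A *$q$-random subset* contains each element independently with probability $q$.

### 3.1 The Pilot

Choose $\bar y\in\mathcal Y$ to maximize $\sum_{j\in P}z_j(\bar y_j)$. For $g\in\mathcal Y$ let $D_g=\{j:g_j\ne\bar y_j\}$. The unknown error set of the pilot is $E=D_y$.

For $j\notin P$ put $u_j=z_j(\bar y_j)$. Given the partition and the labels in $P$, these variables are independent, and
$$|u_j|\le M,\qquad \mathbb Eu_j=\mathbf 1[j\notin E]. \tag{2}$$

### 3.2 The Gate

The screening step of Section 3.3 uses $Q$ to flag some indices as doubtful. Let $J$ be the set of unflagged indices in $A\cup B$.

Each $R\subseteq A\cap J$ defines a virtual auxiliary set, in which the pilot labels on $R$ are presumed clean. Let
$$F_i(R)=\mathbf 1\big[\text{some }g\in\mathcal Y\text{ agrees with }\bar y\text{ on }R\text{ and has }g_i\neq\bar y_i\big].$$
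Thus $F_i(R)=0$ means that the presumption forces the label at $i$. Note that $F_i$ is non-increasing in $R$.

Fix $0<p\le1/(4M^2)$. For $i\in B\cap J$, define the gate
$$G_i=\sum_{R\subseteq A\cap J}F_i(R)\prod_{j\in R}pu_j\prod_{j\in (A\cap J)\setminus R}(1-pu_j). \tag{3}$$
For $i\in B\setminus J$, put $G_i=1$. The soft label is
$$\mathbf v_i=\mathbf e_{\bar y_i}+G_i\,(\mathbf z_i-\mathbf e_{\bar y_i}). \tag{4}$$
A gate of $1$ gives backward correction, and a gate of $0$ gives the pilot label.

For thresholds, Eq. (3) reduces to $\prod_j(1-pu_j)$, taken over the points of $A\cap J$ between $\mathbf x_i$ and the pilot threshold. If the pilot is wrong at $\mathbf x_i$, it is wrong at all these points, and every factor has mean one. Each point where the pilot is right contributes a factor with second moment at most $1-p$. The gate therefore decays exponentially away from the true threshold.

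### 3.3 Screening

Each unflagged pilot error can inflate the second moment of a gate. For finite $s$, Algorithm 1 aims to halve the number of such errors repeatedly while flagging few indices. Let $L$ be the least positive integer with $2^{L-1}\ge C(32/\gamma)^2sL^2$, and put
$$r_k=2^{L-1-k},\qquad \epsilon=\frac{\gamma}{16L},\qquad p=\frac\epsilon4 .$$
For $s\ge2$ we have $L=\mathcal O(\ln s)$ and $r_0=\mathcal O(s\ln^2s)$.

> **Algorithm 1** Screening in one round of GBC.
>
> Assign the indices of $Q$ independently and uniformly to $Q_1,\dots,Q_L$. Set $J_0=[n]\setminus P$ and $\mathcal D_0=\{D_g\cap J_0: g\in\mathcal Y,\ |D_g|\le r_0\}$.
>
> **For** $k=1,\dots,L$:
> 1. Choose a smallest $T_k\subseteq J_{k-1}$ such that $\mathcal D_k'=\{D\setminus T_k:D\in\mathcal D_{k-1}\}$ has at most $e^{\epsilon r_{k-1}}$ distinct members.
> 2. Choose $\hat D_k\in\mathcal D_k'$ to maximize $\sum_{j\in \hat D_k\cap Q_k}(1-2u_j)$.
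> 3. Flag $T_k\cup\hat D_k$, and set $J_k=J_{k-1}\setminus(T_k\cup\hat D_k\cup Q_k)$.
> 4. Set $\mathcal D_k=\{D\cap J_k:D\in\mathcal D_k',\ |D\cap J_k|\le r_k\}$.
>
> **Output:** $J=J_L$.

Every family in the algorithm contains the empty set, so all steps are well defined.

## 4 Theoretical Analyses

Section 4.1 establishes unbiasedness, Section 4.2 determines the optimal variance, and Section 4.3 gives two consequences. The longer proofs are in the Appendix.

### 4.1 Unbiasedness

**Theorem 1.** *GBC is unbiased, with or without screening. In fact $\mathbb E\mathbf v_i=\mathbf e_{y_i}$ for every $i$.*

*Proof.* Consider the round in which $i\in B$. Condition on the partition and on the noisy labels in $P\cup Q$. Then $G_i$ and $\mathbf z_i$ are independent, so
$$\mathbb E\mathbf v_i=\mathbf e_{\bar y_i}+(\mathbb EG_i)(\mathbf e_{y_i}-\mathbf e_{\bar y_i}).$$
It suffices to show that $\mathbb EG_i=1$ for $i\in E\cap J$. By Eqs. (2) and (3), $\mathbb EG_i=\mathbb EF_i(R)$, where $R$ is a $p$-random subset of $(A\cap J)\setminus E$. The true vector $y$ agrees with $\bar y$ on every such $R$ and differs from it at $i$. Hence $F_i(R)=1$. ∎

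### 4.2 Statistical Efficiency

**Theorem 2.** *There is a constant $K$, depending only on $\boldsymbol\eta$, such that for every $n$ and every class with star number $2\le s\le\infty$,*
$$\frac{\min(s,n)}{\chi^2\,n^2}\ \le\ V_n(\mathcal F)\ \le\ \frac{K\min(s\ln^4s,\ n)}{n^2}. \tag{5}$$
*For finite $s$, GBC has variance at most $Ks\ln^4s/n^2$ on every clean set.*

*If $s\ge n$ and there are two classes with symmetric flip rate $\eta$, backward correction is exactly minimax:*
$$V_n(\mathcal F)=\frac{2\eta(1-\eta)}{(1-2\eta)^2\,n}.$$

The bound for GBC involves neither $d$ nor $\ln n$. In particular, no fixed class has a rate strictly between $1/n^2$ and $1/n$.

The theorem also shows that unbiasedness can cost a full factor of $n$. For singletons, declaring every label negative has squared error at most $2/n^2$. Every unbiased estimator has worst-case variance of order at least $1/n$.

### 4.3 Consequences

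*Performance bound.* Let $s$ be finite. Substitute $\widetilde\mu_{\rm GBC}$ into Eq. (1), and let $\widetilde{\mathbf W}$ minimize the resulting unbiased risk over $\|\mathbf W\|\le b$. The two risks differ by $2\langle\mathbf W,\widetilde\mu_{\rm GBC}-\hat\mu(S)\rangle$, so
$$\mathbb E\,\hat{\mathcal R}(\widetilde{\mathbf W},S)-\min_{\|\mathbf W\|\le b}\hat{\mathcal R}(\mathbf W,S)\le4b\sqrt{\mathrm{Var}_S(\widetilde\mu_{\rm GBC})}=\mathcal O\Big(\frac{b\sqrt s\,\ln^2s}{n}\Big).$$

*Treating the classes separately can lose a factor of $n$.* Let $\mathcal X$ be an arc. Let $f_t$ give label 1 to the left of $t$, label 2 at $t$, and label 3 to the right of $t$. Two such functions differ exactly on the closed interval between their parameters. Hence $s=2$ and $V_n=\Theta(1/n^2)$.

Now suppose that column 2 of the centroid is estimated using only the shape of class 2. That is, the estimator must be unbiased whenever at most one point has label 2. On $n$ distinct points of label 1, any single label may then change to 2. The proof of Lemma 1, restricted to column 2, gives variance at least $1/(\chi^2n)$.

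## 5 Extension to Classes with Infinite Star Number

Linear classifiers in dimension $d\ge3$ have $s=\infty$, but a typical sample need not be a worst-case one. Let the features $X_0,X_1,\dots$ be i.i.d. from an unknown distribution, and fix the target $f$. Assuming that these events are measurable, define the non-increasing sequence
$$\Delta_m=\Pr\big(\text{some }g\in\mathcal F\text{ agrees with }f\text{ on }X_1,\dots,X_m\text{ but not on }X_0\big).$$
Let $\Pi_n$ be the largest number of label vectors that $\mathcal F$ induces on $n$ points, and let $\Lambda=\ln(en\Pi_n)$.

**Theorem 3.** *Run GBC without screening, so that $J=A\cup B$, and with $p=\gamma/(24\Lambda)$. Put $m=\lfloor(n-1)p/8\rfloor$. For every feature distribution and every $f\in\mathcal F$,*
$$\mathbb E_S\mathrm{Var}_S(\widetilde\mu_{\rm GBC})=\mathcal O\Big(\frac{\Delta_m}{n}+\frac{\Lambda^2}{n^2}\Big).$$
*Conversely, every unbiased estimator satisfies*
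$$\mathbb E_S\mathrm{Var}_S(\widetilde\mu)\ge\frac{2\Delta_{n-1}}{\chi^2n}.$$
*Consequently, if $\Pi_n$ grows polynomially, average variance $o(1/n)$ is attainable if and only if $\lim_{k\to\infty}\Delta_k=0$. GBC attains it without knowing the distribution.*

As an example, take homogeneous linear classifiers and uniform features on the sphere, with $n\ge2$. Then $\Lambda=\mathcal O(d\ln n)$. By the VC bound [17], the largest error of a classifier consistent with $m$ clean examples has expectation $\mathcal O(d\ln(m+2)/(m+1))$.

A classifier with error $\alpha$ makes angle $\pi\alpha$ with the target. It can therefore disagree with the target only within distance $\pi\alpha$ of the true hyperplane, and this slab has mass $\mathcal O(\alpha\sqrt d)$. Thus $\Delta_m=\mathcal O(d^{3/2}\ln(m+2)/(m+1))$, which gives
$$\mathbb E_S\mathrm{Var}_S(\widetilde\mu_{\rm GBC})=\mathcal O\big(d^{5/2}\ln^2n/n^2\big).$$

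## 6 Conclusion and Future Work

Exact unbiasedness is compatible with a variance far below that of backward correction, and the star number identifies the classes for which this holds on every sample.

Three problems remain. 1) We do not know whether the factor $\ln^4s$ can be removed. 2) Our results concern statistical efficiency only. GBC can take exponential time for a general class, and we have not evaluated it experimentally. 3) Unbiasedness requires a known flip matrix and a class that contains the clean labeling. The effect of misspecifying either is open.

## Appendix: Proofs

### A.1 Lower Bounds

**Lemma 1.** *Suppose that for each of $k$ indices $j$, some member of $\mathcal Y$ differs from $y$ only at $j$. Then every unbiased estimator has $\mathrm{Var}_S(\widetilde\mu)\ge2k/(\chi^2n^2)$.*

*Proof.* Let $b_j$ be the changed label, and put $\xi_j=\eta_{b_j\widetilde y_j}/\eta_{y_j\widetilde y_j}-1$. Under $y$, the $\xi_j$ are independent and centered, with $0<\mathbb E\xi_j^2\le\chi^2$. Since $1+\xi_j$ is the likelihood ratio of the two labelings, unbiasedness at both gives
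$$\mathbb E[(\widetilde\mu-\hat\mu(S))\xi_j]=\tfrac1n\mathbf x_j(\mathbf e_{b_j}-\mathbf e_{y_j})^\top .$$
This matrix has squared norm $2/n^2$. Apply Bessel's inequality to each entry and sum. ∎

For Theorem 2, label the points of a star by its center. If $s\ge n$, a star of size $n$ gives $k=n$. If $s<n$, take a star of size $s$ and repeat its last point, which gives $k\ge s-1\ge s/2$. This proves the lower bound in Eq. (5).

For binary symmetric noise, $\chi^2=(1-2\eta)^2/(\eta(1-\eta))$. Each of the two coordinates of $\mathbf z_i$ has variance $1/\chi^2$, so backward correction matches Lemma 1 with $k=n$.

In the setting of Theorem 3, each index satisfies the hypothesis of Lemma 1 with probability $\Delta_{n-1}$. This proves the lower bound there.

### A.2 The Error of One Round

Let $\Xi=\sum_{i\in B}\mathbf x_i(\mathbf v_i-\mathbf e_{y_i})^\top$ and $N=|E\cap J|$. The four rounds are identically distributed, so
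$$\mathrm{Var}_S(\widetilde\mu_{\rm GBC})\le16\,\mathbb E\|\Xi\|^2/n^2. \tag{6}$$

**Lemma 2.** *Condition on the partition and on the noisy labels in $P\cup Q$. If $R$ is a $p$-random subset of $(A\cap J)\setminus E$, then*
$$\mathbb E\|\Xi\|^2\le M^2|B\setminus J|+e^{pN}\Big(M^2\,\mathbb E\sum_{i\in B\cap J}F_i(R)+2N^2\Big).$$

*Proof.* For $j\in A\cap J$, let $\Gamma_j$ be the second-moment matrix of the vector $(1-pu_j,\ pu_j)$. Its quadratic form at $(a,b)$ is $\mathbb E(a+pu_j(b-a))^2$. We bound this form using Eq. (2) and $pM^2\le1/4\le 1-p$. For $j\notin E$, it is at most
$$(a+p(b-a))^2+p^2M^2(b-a)^2\le(1-p)a^2+pb^2 .$$
For $j\in E$, it is at most
$$a^2+p^2M^2(b-a)^2\le(1+p/2)a^2+(p/2)b^2 .$$

Regard $F_i$ as a vector indexed by the subsets of $A\cap J$. By independence, $\mathbb EG_i^2=F_i^\top(\bigotimes_j\Gamma_j)F_i$. Kronecker products preserve the order of positive semidefinite matrices, so each $\Gamma_j$ may be replaced by its diagonal bound.

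For every subset $R'$ we have $F_i(R')^2\le F_i(R'\setminus E)$. After this replacement, summing out each $j\in E$ contributes a factor $1+p$. Hence
$$\mathbb EG_i^2\le e^{pN}\,\mathbb EF_i(R)\qquad(i\in B\cap J). \tag{7}$$

By Eq. (4),
$$\Xi=\sum_{i\in B}G_i\,\mathbf x_i(\mathbf z_i-\mathbf e_{y_i})^\top+\sum_{i\in B\cap J\cap E}(G_i-1)\,\mathbf x_i(\mathbf e_{y_i}-\mathbf e_{\bar y_i})^\top .$$
Given also the labels in $A$, the first sum has independent centered terms and the second is constant. Their second moments therefore add. That of the first is at most $M^2\sum_{i\in B}\mathbb EG_i^2$.

The second sum has at most $N$ terms. Each has $\mathbb EG_i=1$, and so $\mathbb E(G_i-1)^2\le e^{pN}$. The second moment of this sum is thus at most $2N^2e^{pN}$. Applying Eq. (7) to the first sum finishes the proof. ∎

### A.3 Testing and Counting

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_w$ be independent, each with mean $-1$ and values in an interval of length $4M$. If $T$ is an independent $q$-random subset of $[w]$, then $\Pr(\sum_{j\in T}\zeta_j\ge0)\le e^{-\gamma qw}$.*

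*Proof.* Let $\lambda=1/(4M^2)$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\zeta_j}\le e^{-2\gamma}\le1-\gamma$. By Markov's inequality, the probability is at most $(1-\gamma q)^w$. ∎

Call a family of sets *$s$-thin* if it has no $s+1$ members each containing a point that lies in none of the other $s$. By Definition 1, the sets on which members of $\mathcal Y$ differ from one fixed member form an $s$-thin family.

Thinness is preserved by passing to subfamilies and by deleting points. It is also preserved by taking unions: given unions with private points, choose in each a constituent that contains its private point.

Part (a) of the next lemma is the bound of Füredi and Tuza [18].

**Lemma 4.** *(a) An $s$-thin family of sets of size at most $w$ has at most $\binom{w+s}{s}\le e^{2\sqrt{sw}}$ members.*

*(b) At most $e^{4\sqrt{Csw}}$ members of $\mathcal Y$ are at Hamming distance $w$ from $y$.*

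*Proof.* (a) We use Frankl's theorem [19]. It states that there are at most $\binom{w+s}s$ pairs in any sequence $(D_i,T_i)$ with $|D_i|\le w$, $|T_i|\le s$, $D_i\cap T_i=\emptyset$, and $D_i\cap T_j\ne\emptyset$ for $i<j$.

Order the family by non-increasing size, so that $D_i\not\subseteq D_j$ for $i<j$. Let $T_j$ be a minimal set that avoids $D_j$ and meets every earlier $D_i$. By minimality, each point of $T_j$ is the only point of $T_j$ in some $D_i$. Thinness gives $|T_j|\le s$, so the theorem applies. Finally,
$$\binom{w+s}s=\sum_k\binom wk\binom sk\le\sum_k\frac{(sw)^k}{k!^2}\le e^{2\sqrt{sw}}.$$

(b) By (a), there are at most $e^{2\sqrt{sw}}$ choices for the set $D$ on which a labeling differs from $y$. Fix $D$. For each labeling $g$ with this difference set, take a minimal $T\subseteq D$ that distinguishes $g$ from all the others. By minimality, $T$ carries a star centered at $g$, so $|T|\le s$.

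The set $\{(j,g_j):j\in T\}\subseteq D\times[C]$ determines $g$. There are at most $\sum_{k\le s}\binom{Cw}k\le\binom{Cw+s}s\le e^{2\sqrt{Csw}}$ such sets. ∎

The next lemma is of the type proved in [14], [15]. We prove the form that we need.

**Lemma 5.** *Let $0<\epsilon\le1$ and $a=10\epsilon^{-1}\ln(4s/\epsilon)$. Let $r\geq1$ be an integer, and let $\mathcal D$ be a nonempty $s$-thin family of at most $e^{2\epsilon r}$ sets, each of size at most $r$. Then there is a set $T$ with*
$$|T|\le60\,sa\ln a+20r\qquad\text{and}\qquad|\{D\setminus T:D\in\mathcal D\}|\le e^{\epsilon r}.$$

*Proof.* Put $t=\lceil3sa\ln a/r\rceil$ and $\tau=tr/s$. Since $a\ge13$ and $\tau\ge3a\ln a$, we have $\ln(e(1+\tau))\le\tau/a$.

*Claim.* Let $D_1$ be a random member of an $s$-thin family of sets of size at most $r$. If $\Pr(j\in D_1)\le1/(2t)$ for all $j$, then its entropy satisfies $H(D_1)\le\epsilon r/2$.

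To prove the claim, let $U$ be the union of independent copies $D_1,\dots,D_t$. Unions form an $s$-thin family, so Lemma 4(a) gives
$$H(U)\le\ln\binom{tr+s}{s}\le s\ln(e(1+\tau))\le tr/a.$$
Independence gives $\sum_lI(D_l;U)\le H(U)$ for the mutual informations. Hence $I(D_1;U)\le r/a$.

Let $\alpha_j=\mathbf 1[j\in D_1]$ and $\beta_j=\mathbf 1[j\in D_2\cup\dots\cup D_t]$. Put $q_j=\Pr(\alpha_j=1\mid\alpha_{<j})$ and $m_j=\min(q_j,1-q_j)$. By the chain rule,
$$I(D_1;U)\ge\sum_jI(\alpha_j;\ \alpha_j\vee\beta_j\mid\alpha_{<j}).$$

The bit $\beta_j$ is independent of $D_1$ and has mean at most $1/2$. By data processing, raising its mean to $1/2$ can only lower the information. For that channel, the information is concave in $q_j$ and vanishes at $0$ and $1$. At $q_j=1/2$ it equals $h(1/4)-\frac12\ln2>\frac15$, where $h$ is the binary entropy. It is therefore at least $\frac25m_j$, and so $\sum_j\mathbb Em_j\le5r/(2a)$.

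The family covers at most $sr$ points, because a minimal subfamily with the same union has at most $s$ members. Also, $h(x)\le x\ln(e/x)\le x\ln(1/\delta)+\delta$ for every $\delta>0$. Taking $\delta=\epsilon/(4s)$ gives
$$H(D_1)=\sum_j\mathbb Eh(m_j)\le\frac{5r}{2a}\ln\frac{4s}\epsilon+sr\delta=\frac{\epsilon r}2 .$$
This proves the claim.

We now delete points one at a time. Let $Z=\sum_De^{\epsilon|D|/2}$, summed over the distinct sets of the current family, and let $\nu(D)=e^{\epsilon|D|/2}/Z$. Whenever some point $j$ has $\nu(j\in D)>1/(2t)$, delete it. Sets that merge only decrease $Z$, so the deletion multiplies $Z$ by at most
$$1-\frac{1-e^{-\epsilon/2}}{2t}\le e^{-\epsilon/(8t)}.$$
Initially $Z\le e^{5\epsilon r/2}$, and always $Z\ge1$. The process therefore stops after at most $20tr\le60sa\ln a+20r$ deletions.

The claim then applies to $\nu$, and gives
$$\ln Z=H(\nu)+\tfrac\epsilon2\,\mathbb E_\nu|D|\le\epsilon r.$$
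The number of remaining sets is at most $Z$. ∎

### A.4 The Upper Bound in Theorem 2

Backward correction gives $V_n\le M^2/n$. It remains to analyze GBC for $2\le s<\infty$.

*Step 1: few indices are flagged.* Since $r_0\ge s/\epsilon^2$, Lemma 4(a) gives $|\mathcal D_0|\le e^{2\epsilon r_0}$. For $k\ge1$, the construction gives $|\mathcal D_k|\le e^{\epsilon r_{k-1}}=e^{2\epsilon r_k}$. All these families are $s$-thin, so Lemma 5 applies at every stage, with $a=\mathcal O(\ln^2s)$. Since also $|\hat D_k|\le r_{k-1}$,
$$|B\setminus J|\le60Lsa\ln a+42r_0=\mathcal O(s\ln^4s). \tag{8}$$

*Step 2: few errors escape.* A labeling $g$ at distance $w$ from $y$ can be the pilot only if $\sum_{j\in P}(z_j(g_j)-z_j(y_j))\ge0$. Lemma 3 with $q=1/4$ gives
$$\Pr(\bar y=g)\le e^{-\gamma w/4}. \tag{9}$$
For $w>r_0$ we have $4\sqrt{Csw}\le\gamma w/8$. Lemma 4(b) then yields $\Pr(|E|=w)\le e^{-\gamma w/8}\le e^{-\epsilon w}$.

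Call stage $0$ *good* if $|E|\le r_0$, which implies $E\cap J_0\in\mathcal D_0$. Call stage $k\ge1$ good if $E\cap J_k\in\mathcal D_k$.

Condition on $P,Q_1,\dots,Q_{k-1}$ and on their noisy labels, and suppose that stage $k-1$ is good. Then $E'=(E\cap J_{k-1})\setminus T_k$ belongs to $\mathcal D_k'$. Each index of $J_{k-1}$ falls in $Q_k$ independently, with a common probability $q\ge1/(4L)$.

For $D\in\mathcal D'_k$, the score of $D$ minus the score of $E'$ is a sum over $(D\triangle E')\cap Q_k$ of terms $\pm(1-2u_j)$. By Eq. (2), each term has mean $-1$. Lemma 3 and a union bound give
$$\Pr(|\hat D_k\triangle E'|>r_k)\le e^{\epsilon r_{k-1}}e^{-\gamma r_k/(4L)}=e^{-\epsilon r_{k-1}}.$$
Outside this event, $E\cap J_k=E'\cap J_k\subseteq E'\setminus\hat D_k$ has at most $r_k$ elements, so stage $k$ is good.

If stage $0$ is bad, we use $N\le|E|$. If the first bad stage is $k\ge1$, then $N\le r_{k-1}$. If all stages are good, then $N=0$, because $r_L=1/2$. The numbers $r_0,\dots,r_{L-1}$ are distinct positive integers not exceeding $r_0$, so
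$$\mathbb Ee^{\epsilon N/2}\le1+\sum_{w\ge1}e^{-\epsilon w/2}\le1+2/\epsilon. \tag{10}$$

*Step 3: few gates stay open.* Condition on $P,Q_1,\dots,Q_L$ and on their noisy labels. This fixes $J$ and $E$. Each index of $J$ lies in $A$ independently with probability $1/2$. The set $R$ of Lemma 2 is therefore a $(p/2)$-random subset of $J\setminus E$.

The indices $i\in R$ with $F_i(R\setminus\{i\})=1$ carry a star centered at $\bar y$, so there are at most $s$ of them. The event $i\in R$ is independent of $R\setminus\{i\}$. Hence
$$\mathbb E\sum_{i\in B\cap J}F_i(R)\le N+\sum_{i\in J\setminus E}\mathbb EF_i(R\setminus\{i\})=N+\frac2p\,\mathbb E\sum_{i\in R}F_i(R\setminus\{i\})\le N+\frac{2s}p .$$

*Step 4: conclusion.* Recall that $p=\epsilon/4$, and note that $N\le N^2\le(8/\epsilon)^2e^{\epsilon N/4}$. Lemma 2, Step 3, and Eqs. (8) and (10) give
$$\mathbb E\|\Xi\|^2\le\mathcal O(s\ln^4s)+\mathcal O\big(s/\epsilon+1/\epsilon^2\big)\,\mathbb Ee^{\epsilon N/2}=\mathcal O(s\ln^4s).$$
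Eq. (6) completes the proof. ∎

### A.5 The Upper Bound in Theorem 3

Put $\rho=\gamma|E|/(4\Lambda)$, so that $3pN\le\rho/2$. Eq. (9) does not depend on the star number. With a union bound, it gives, for every $S$ and every $t\ge0$,
$$\Pr(\rho\ge1+t)\le\Pi_ne^{-\Lambda(1+t)}\le e^{-t}/n.$$
Integrating this tail yields
$$\mathbb E\big[e^{\rho/2}\mathbf 1[\rho>1]\big]\le2\sqrt e/n,\qquad\mathbb E[N^2e^{pN}]=\mathcal O(\Lambda^2). \tag{11}$$

Define $F_i^*$ like $F_i$, with $y$ in place of $\bar y$. Let $R^*$ be an independently drawn $p$-random subset of $A$. Under the conditioning of Lemma 2, $R$ has the law of $R^*$ given $R^*\cap E=\emptyset$. That event has probability at least $(1-p)^N\ge e^{-2pN}$.

On that event $F_i(R^*)=F_i^*(R^*)$. Indeed, both indicate that the labelings agreeing with $y$ on $R^*$ do not all agree at $i$. Thus, conditionally,
$$e^{pN}\,\mathbb EF_i(R)\le e^{\rho/2}\,\mathbb EF_i^*(R^*).$$

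Now average over everything, including the features, and split according to whether $\rho\le1$. Lemma 2 and Eq. (11) give
$$\mathbb E\|\Xi\|^2\le\sqrt e\,M^2\,\mathbb E\sum_{i\in B}F_i^*(R^*)+\mathcal O(\Lambda^2).$$

Given $i\in B$, the set $R^*$ is a $(p/4)$-random subset of $[n]\setminus\{i\}$, independent of the features. Its expected size is at least $2m$, so the Chernoff bound gives $\Pr(|R^*|<m\mid i\in B)\le e^{-m/4}$. Therefore
$$\mathbb E\sum_{i\in B}F_i^*(R^*)\le n\Delta_m+ne^{-m/4}.$$
Since $n\le1+8(m+1)/p$, the last term is $\mathcal O(1/p)=\mathcal O(\Lambda)$. Eq. (6) now gives the stated bound.

If $\Pi_n$ grows polynomially, then $m\to\infty$ and $\Lambda^2/n\to0$. Together with the lower bound, this proves the final assertion. ∎
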